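# Lipschitz Bandits with Arm- and Reward-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

When the delays of a Lipschitz bandit are independent of the arms and rewards, they cost one quantile of the delay distribution, whatever the dimension. We determine their cost when this independence fails. Let $G(t)$ bound the probability that a uniformly random arm of $[0,1]^d$ has delay at least $t$. For every $G$, the minimax regret is the delay-free zooming rate, up to logarithmic factors, plus a delay term. This term is $\Theta(\sum_{t\le T}G(t)^{1/d})$ if the delay may depend on the arm, and $\Theta(\sum_{t\le T}G(t)^{1/(d+1)})$ if it may also depend on the reward, with absolute constants. One algorithm attains both rates without knowing $G$, the zooming dimension, or the kind of dependence. On general compact metric spaces, we show that the cost of light-tailed delays is a majorizing-measure integral. We also find the optimal adaptive dependence on the probability that arms near the optimum report at all.

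## 1 Introduction

Lipschitz bandits model sequential optimization over a continuous set of actions, such as doses, prices or hyperparameters. In these applications feedback is late, and its lateness is rarely unrelated to the decision. Training time depends on the hyperparameters, and the time at which a patient reports depends on both the dose and the outcome.

Liu, Kang and Lee (2026) introduced Lipschitz bandits with stochastic delays. Assuming that delays are independent of arms and rewards, they proved the regret bound
$$\min_p\Big\{\tilde O\big(p^{-1}T^{\frac{d_z+1}{d_z+2}}\big)+O(Q(p))\Big\},$$
where $d_z$ is the zooming dimension and $Q$ is the quantile function of the delay. The geometry of the arm space is absent from the delay term. This leaves open whether a continuum of arms makes dependent delays more costly.

We show that it does, and by how much. A slow set of volume $u$ can conceal a peak of height about $u^{1/d}$, and an instance can repeat this at every scale. Our contributions are the following.

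- We propose Revocable Zooming, which never waits for a region to report. For arm-dependent delays, its regret depends only on the delays in balls around an optimal arm (Theorem 1). The same algorithm handles reward-dependent delays (Theorem 4).
- For every delay tail on $[0,1]^d$, we determine the delay term of the minimax regret up to absolute constants (Theorem 6). It is the Lorentz $L^{d,1}$ norm of the truncated delay under arm dependence, and the $L^{d+1,1}$ norm under reward dependence.
- For every compact metric space, we prove a majorizing-measure theorem for the cost of light-tailed delays (Theorem 7).
- We replace the factor $p^{-1}$ above by $p^{-2/(d_z+2)}$. Under arm dependence, this exponent is optimal for algorithms that adapt to the instance (Theorem 8).

## 2 Related work

**Lipschitz Bandits.** The zooming algorithm, the zooming dimension and lower bounds built from trees of nested balls appear in Kleinberg, Slivkins and Upfal (2019). Bubeck et al. (2011) work with hierarchical covers, and Feng et al. (2022) with phased elimination. The closest work to ours is the DLPP algorithm of Liu, Kang and Lee (2026), from which we take sampling within balls and pruning at geometric scales. Liu, Chen and Huang (2026) allow an arbitrary delay sequence fixed before play, at cost $\tilde O(\sqrt D)$ for total delay $D$. In both papers the delay of a round does not depend on the arm played.

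**Bandits with Delayed Feedback.** Joulani et al. (2013) showed that delay is additive in finite stochastic bandits. Gael Manegueu et al. (2020) allow arm-dependent delays under a tail bound on every arm. Lancewicki et al. (2021) allow arm and reward dependence, and find that reward dependence requires quantiles whose level approaches one as the gap shrinks. We use this idea, together with the worst-case treatment of missing outcomes that goes back to Manski (1989). Han (2026) studies finite-armed reward-dependent delays without feedback from the optimal arm. Schlisselberg et al. (2026) treat linear bandits, where loss-independent delays cost the largest mean delay of an action. Our minimax theorem constrains no individual arm, only the delay of a random one.

## 3 Problem Settings and Preliminaries

The arm space $(\mathcal A,\mathcal D)$ is a compact metric space of diameter at most $1$, with a known Borel probability measure $\nu$ of full support. We write $B(x,r)$ for the closed ball and $\nu_B$ for $\nu$ conditioned on $B$. *The cube* means $[0,1]^d$ with the $\ell_\infty$ metric and Lebesgue measure.

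In round $t\le T$, where $T\ge2$, the agent pulls $x_t$. A fresh pair $(y_t,\tau_t)\in[0,1]\times\{0,1,\dots,\infty\}$ is drawn from an unknown Markov kernel $P_{x_t}$. The mean reward $\mu(x)$ is $1$-Lipschitz. The reward $y_t$ arrives at the end of round $t+\tau_t$, and the agent can tell which pull it belongs to. If $\nu$ has no atoms, our algorithm almost surely never repeats an arm, so receiving $(x_t,y_t)$ suffices.

Fix a maximizer $x^*$, and let $\Delta(x)=\mu(x^*)-\mu(x)$ and $R(T)=\sum_{t\le T}\Delta(x_t)$. We consider two models.

- **Arm-dependent delays:** $y$ and $\tau$ are independent under each $P_x$.
- **Reward-dependent delays:** $P_x$ is unrestricted. This includes the first model.

Neither model assumes any continuity of the delay in $x$.

A set is *$r$-separated* if its points are more than $r$ apart. An instance has *zooming parameters* $(c,d_z)$, with $c\ge1$ and $d_z\ge0$, if for all $r\in(0,1]$ every $r$-separated subset of $\{\Delta\le64r\}$ has at most $cr^{-d_z}$ points. In a doubling space this is the usual condition, up to the value of $c$. Put
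$$S_p(T)=\log T\cdot\Big(\frac{c\log T}{p^2}\Big)^{\frac1{d_z+2}}T^{\frac{d_z+1}{d_z+2}}.$$
Throughout, $C$ denotes absolute constants and $C_d$ denotes constants depending only on $d$.

For a ball $B$, let $Q_B(p)$ be the least integer $n\ge0$ with $\int P_x(\tau\le n)\,d\nu_B\ge p$. We replace it by $T$ if it exceeds $T$ or does not exist. With $r_m=2^{-m}$, define
$$Q_m^*(p)=\sup_{\mathcal D(x,x^*)\le2r_m}Q_{B(x,3r_m)}(p),\qquad \bar Q_m(p)=\sup_{\Delta(x)\le64r_m}Q_{B(x,3r_m)}(p).$$

Let $G:\{1,2,\dots\}\to[0,1]$ be nonincreasing. An instance has *tail at most $G$* if $\int P_x(\tau\ge t)\,d\nu\le G(t)$ for all $t\ge1$. The truncated inverse of $G$ is
$$q(u)=\#\{1\le t\le T:G(t)\ge u\}.$$
If $q(u)<T$, then $G(q(u)+1)<u$. Since $\nu_B\le\nu/\nu(B)$, it follows that
$$Q_B(p)\le q\big((1-p)\nu(B)\big).\tag{1}$$

## 4 Arm-Dependent Delays: Revocable Zooming

A phase of DLPP ends only when every active ball has reported enough, so one silent ball halts the refinement. Our algorithm refines whichever balls have reported and recomputes its pruning in every round. It keeps probing the other active balls at a rate it can afford.

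**Tree of Balls:** Let $M=\lceil\log_2T\rceil$. Choose maximal $r_m$-separated sets $\mathcal C_0\subseteq\dots\subseteq\mathcal C_M$. The nodes of level $m$ are the balls $B(x,3r_m)$ with $x\in\mathcal C_m$, indexed by level and center. Give each center in $\mathcal C_{m+1}$ a parent in $\mathcal C_m$ within distance $r_m$, namely itself when possible. There is one root, each ball of level less than $M$ has a child, and each child is contained in its parent.

**Two Estimates:** Let $\Lambda=\lceil8\ln T\rceil$ and $v_m=\Lambda4^m$. A level-$m$ ball can acquire two estimates. Each is frozen once created.

- The *provisional estimate* is the mean of the first $v_m$ rewards to arrive from its samples. Simultaneous arrivals are ordered by pull time.
- The *final estimate* is created as soon as the ball has $v_m$ samples and at most $2r_mv_m$ of its first $v_m$ samples are outstanding. It is the mean reward of these $v_m$ samples, with outstanding rewards counted as zero.

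The *estimate* of a ball is its final estimate if there is one, and otherwise its provisional estimate, if any.

**Algorithm 1: Revocable Zooming.** In each round:

1. *Pruning.* Let $\mathcal B_0$ consist of the root. For $m=0,\dots,M-1$, consider the balls of $\mathcal B_m$ that have an estimate, and keep those within $14r_m$ of the largest such estimate. Let $\mathcal B_{m+1}$ be the set of their children.
2. *Descent.* Visit the nonempty sets $\mathcal B_m$ in increasing order of $m$. Stop at $m$ with probability $\min\{1,\sqrt{v_m|\mathcal B_m|/T}\}$, and with probability one at the last nonempty set.
3. *Sampling.* Choose $B$ uniformly from that set and pull $x_t\sim\nu_B$. This pull is a sample of $B$ only.
4. *Update.* Record the incoming feedback and create any estimates that are now available.

**Theorem 1 (Regret Bound for Arm-Dependent Delays).** On every instance with arm-dependent delays and zooming parameters $(c,d_z)$, and for every $p\in(0,1]$, Algorithm 1 satisfies
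$$\mathbb E R(T)\le C\,S_p(T)+64\sum_{m\ge0}r_mQ_m^*(p).$$

The proof is in Appendix A.

**Remark 2.** For independent delays, the second term is at most $128Q(p)$. Up to a logarithm, we recover the bound of Liu, Kang and Lee (2026) in expectation, with $p^{-2/(d_z+2)}$ in place of $p^{-1}$. In particular, the factor $p^{-1}$ in their lower bound cannot hold uniformly in $p$ when $d_z>0$. If final estimates are omitted, our proof also covers their sub-Gaussian noise.

**Remark 3.** For most locations of the optimum, a single quantile still suffices. On the cube, fix arm-dependent delay laws with tail at most $G$, and suppose $n=q(5^{-d}\delta/2)<T$. A ball with $Q_B(1/2)>n$ satisfies $\nu(B)<2\int_BP_x(\tau>n)\,d\nu$. By the Vitali covering lemma, the union of these balls has outer measure at most $2\cdot5^dG(n+1)\le\delta$. Whenever $x^*$ lies outside this union, the delay term at $p=1/2$ is at most $128n$.

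## 5 Reward-Dependent Delays: Correcting Biased Estimates

Under reward dependence, provisional estimates can be badly biased, and Algorithm 1 may prune the optimum. The damage is confined to the region selected by final estimates at coarser levels. It is undone when the next level becomes final. We also consider the *cautious variant*, which never creates provisional estimates.

**Theorem 4 (Regret Bounds for Reward-Dependent Delays).** On every instance with zooming parameters $(c,d_z)$:

(a) Algorithm 1 satisfies $\ \mathbb E R(T)\le C\,S_1(T)+64\sum_{m\ge0}r_m\bar Q_m(1-r_m)$.

(b) The cautious variant satisfies $\ \mathbb E R(T)\le C\,S_1(T)+64\sum_{m\ge0}r_mQ^*_m(1-r_m)$.

The proof is in Appendix B.

**Remark 5.** No algorithm satisfies both Theorem 1 and Theorem 4(b). Take two arms at distance $1$, with $\nu$ uniform. The first reports a Bernoulli$(3/4)$ reward immediately. The second immediately reports a $1$ with probability $1/2$, and otherwise never reports. It may have mean $1$ with independent losses, or mean $1/2$ with all zeros lost. These instances are indistinguishable and have different optimal arms, so one of them forces linear regret. Yet the delay term of Theorem 1 vanishes on the first at $p=1/2$, and that of Theorem 4(b) vanishes on the second.

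## 6 Lower Bounds

Our main result matches these upper bounds for every delay tail.

**Theorem 6 (Minimax Regret on the Cube).** Let $0\le d_z\le d$ and $c\ge C_d$. Put $\kappa=d$ for arm-dependent delays and $\kappa=d+1$ for reward-dependent delays. Let $R^*$ be the minimax expected regret over instances of that model with zooming parameters $(c,d_z)$ and tail at most $G$. For every $G$ and $T$,
$$\frac1{C_d}T^{\frac{d_z+1}{d_z+2}}+\frac1{128}\sum_{t=1}^TG(t)^{1/\kappa}\ \le\ R^*\ \le\ C\,S_1(T)+256\sum_{t=1}^TG(t)^{1/\kappa}.$$
Algorithm 1 attains the upper bound in both models, simultaneously for all $G$, $c$ and $d_z$.

If $\tau$ has tail $G$, the sum equals $\int_0^\infty\Pr(\min\{\tau,T\}>s)^{1/\kappa}ds$, which is the $L^{\kappa,1}$ norm of $\min\{\tau,T\}$.

For a general space, define
$$\Gamma(\nu)=\sup_{x\in\mathcal A}\int_0^1q\big(\nu(B(x,r))\big)\,dr,\qquad\Gamma^*=\inf_\lambda\Gamma(\lambda),$$
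where $\lambda$ ranges over probability measures of full support. This is the majorizing-measure functional of Fernique and Talagrand (see Talagrand, 1996), with $q(u)$ in place of $\sqrt{\log(1/u)}$. For the geometric tail $e^{-t/\sigma}$, it is a truncated form of $\sigma\gamma_1(\mathcal A)$.

Call $G$ *submultiplicative* if $G(s+t)\le G(s)G(t)$. Deterministic, uniform and geometric delays all have such tails.

**Theorem 7 (General Metric Spaces).** Let $\mathcal A$ have diameter $1$. Let $R^*_\nu$ be the minimax expected regret over arm-dependent instances with tail at most $G$ under $\nu$.

(a) For every $G$ and $\nu$, we have $\Gamma(\nu)\le1+CR^*_\nu\log T$.

(b) If $G$ is submultiplicative, then $\Gamma^*\le C(R^*_\nu+1)$ for every $\nu$.

(c) If $G$ is submultiplicative, the cautious variant has $\mathbb E R(T)\le C(S_1(T)+\Gamma(\nu))$ on every instance with tail at most $G$, even under reward dependence.

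For submultiplicative tails, the delay term is therefore $\Gamma(\nu)$ up to a logarithm for every $\nu$, and up to an absolute constant when $\nu$ nearly minimizes $\Gamma$.

Finally, the exponent of $p$ in Theorem 1 cannot be improved.

**Theorem 8 (Price of Rare Reports).** Fix $T$ and consider arm-dependent delays on the cube. Suppose an algorithm has $\mathbb E R(T)\le L\sqrt{cT}$ for every $c$, on every instance with zooming parameters $(c,0)$ and $Q^*_m(1/2)=0$ for all $m$. Then for all $p\in(0,1]$ and $d_z\in[0,d]$, there is an instance with zooming parameters $(C_d,d_z)$, in which every arm reports immediately with probability at least $p$, such that
$$\mathbb E R(T)\ge\frac1{C_d}\min\Big\{T,\ (Lp)^{-\frac2{d_z+2}}T^{\frac{d_z+1}{d_z+2}}\Big\}.$$

Any algorithm obeying Theorem 1 meets the hypothesis with $L=O(\log^{3/2}T)$. Theorems 6–8 are proved in Appendix C.

## 7 Examples

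The table gives the order of the delay term on the cube. The independent column is the upper bound of Remark 2 at $p=1/2$. The other two are tight by Theorem 6. Constants in the third row depend on $\alpha$ and $d$.

| Tail $G(t)$ | Independent | Arm-dependent | Reward-dependent |
|---|---|---|---|
| $\mathbf 1\{t\le\tau_{\max}\}$, $\tau_{\max}\le T$ | $\tau_{\max}$ | $\tau_{\max}$ | $\tau_{\max}$ |
| $e^{-t/\sigma}$, $1\le\sigma\le T/d$ | $\sigma$ | $d\sigma$ | $d\sigma$ |
| $t^{-\alpha}$, $0<\alpha<d$ | $1$ | $T^{1-\alpha/d}$ | $T^{1-\alpha/(d+1)}$ |
| constant $\eta\le1/2$ | $0$ | $\eta^{1/d}T$ | $\eta^{1/(d+1)}T$ |

A polynomial tail preserves the zooming rate exactly when $\alpha\ge\kappa/(d_z+2)$.

If only the mean delay of a random arm is bounded, by $\bar\tau\le T$, the worst delay term is $\Theta(\bar\tau^{1/\kappa}T^{1-1/\kappa})$. This follows from Hölder's inequality, with equality when $G=\bar\tau/T$ up to the horizon. A bounded mean thus always preserves the worst-case rate $T^{(d+1)/(d+2)}$. It can nevertheless raise the regret on instances of zooming dimension zero from $\tilde O(\sqrt T)$ to $T^{1-1/\kappa}$.

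## 8 Conclusion

The dimension-free cost of delay in Lipschitz bandits relies on independence. Without it, the agent waits separately at each scale around the optimum. These waits sum to a Lorentz norm on the cube and to a majorizing-measure integral in general, and our lower bounds show that they cannot be avoided.

**Limitation:** Our bounds are in expectation, and their statistical terms are tight only up to logarithms. For an arbitrary reference measure on a general space, a logarithmic gap remains in the delay term even for submultiplicative tails. We have not optimized running time or run experiments.

## References

- S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári. X-armed bandits. *JMLR*, 2011.
- Y. Feng, Z. Huang, T. Wang. Lipschitz bandits with batched feedback. *NeurIPS*, 2022.
- A. Gael Manegueu, C. Vernade, A. Carpentier, M. Valko. Stochastic bandits with arm-dependent delays. *ICML*, 2020.
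- Z. Han. Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494, 2026.
- P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
- R. Kleinberg, A. Slivkins, E. Upfal. Bandits and experts in metric spaces. *JACM*, 2019.
- T. Lancewicki, S. Segal, T. Koren, Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- Y. Liu, Y. Chen, L. Huang. Lipschitz bandits with arbitrary feedback delays. arXiv:2608.15036, 2026.
- Z. Liu, Y. Kang, T. C. M. Lee. Lipschitz bandits with stochastic delayed feedback. *ICLR*, 2026. arXiv:2510.00309.
- A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
- C. Manski. Anatomy of the selection problem. *Journal of Human Resources*, 1989.
- O. Schlisselberg, M. Zhang, Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.
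- M. Talagrand. Majorizing measures: the generic chaining. *Annals of Probability*, 1996.

## A Analysis of Arm-Dependent Delays

*Proof sketch.* We follow one path of the tree towards $x^*$. While its first ball without an estimate has level $m$, a round costs $O(r_m)$ plus the cost of probing coarser levels. It remains to bound the time spent at each level.

### A.1 Some Useful Lemmas

Let $B_M^*$ be a level-$M$ ball whose center is within $r_M$ of $x^*$, and let $B^*_m$ be its ancestor of level $m$. The center of $B_m^*$ is within $r_m+\dots+r_M\le2r_m$ of $x^*$, so $Q_{B_m^*}\le Q_m^*$.

Put $N_m=cr_m^{-d_z}$. Let $\mathcal F_t$ contain everything generated before round $t$, including unreported rewards and delays. An estimate of a level-$m$ ball is *accurate* if it is within $6r_m$ of the value of $\mu$ at the center.

**Lemma 9.** With probability at least $1-5/T$, the following hold.

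(i) Every final estimate is accurate.

(ii) In the arm-dependent model, every provisional estimate is accurate.

(iii) For every level-$m$ ball $B$ with $Q_B(1-r_m)<T$, at most $2r_mv_m$ of its first $v_m$ samples have delay above $Q_B(1-r_m)$.

*Proof.* Fix a level-$m$ ball $B$ and condition on the history at the moment it is first chosen. Its successive samples can be read from a fresh i.i.d. sequence.

By Hoeffding's inequality, the mean of the first $v_m$ rewards is within $r_m$ of $\int\mu\,d\nu_B$, except with probability $2e^{-2\Lambda}$. This integral is within $3r_m$ of the value at the center. Counting outstanding rewards as zero changes the mean by at most $2r_m$, whichever rewards they are. This gives (i) for $B$.

For (ii), independence lets us draw each reward only when it arrives, since the algorithm does not use it earlier. In order of arrival, the variables $y_s-\mu(x_s)$ from $B$ are then martingale differences with conditional range at most one. Pad them with zeros if fewer than $v_m$ arrive. By the Azuma–Hoeffding inequality, the first $v_m$ have mean at most $r_m$ in absolute value, except with probability $2e^{-2\Lambda}$. All the arms $x_s$ lie in $B$, so the error of the estimate is at most $4r_m$.

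The count in (iii) is at most a binomial variable of mean at most $r_mv_m$. It exceeds $2r_mv_m$ with probability at most $e^{-r_mv_m/3}\le e^{-\Lambda/3}$.

Finally, $\sum_B\Pr(B\text{ is ever chosen})\le T$. The total failure probability is at most $T(4e^{-2\Lambda}+e^{-\Lambda/3})\le5/T$. ∎

For $k\le M$, call a round *$k$-sound* if, at its start and for each $m<k$, the ball $B_m^*$ has an estimate and all current estimates of balls in $\mathcal B_m$ are accurate.

**Lemma 10.** Suppose round $t$ is $k$-sound.

(i) For $m\le k$, we have $B_m^*\in\mathcal B_m$, every arm in a ball of $\mathcal B_m$ has gap at most $64r_m$, and $|\mathcal B_m|\le N_m$.

(ii) $\mathbb E[\Delta(x_t)\mid\mathcal F_t]\le64r_k+64\sum_{m<k}\sqrt{\Lambda N_m/T}$.

(iii) If $v_kN_k\le T/4$, each ball of $\mathcal B_k$ is chosen with conditional probability at least $\pi_k:=\frac12\sqrt{v_k/(N_kT)}$.

*Proof.* Part (i) is trivial for $m=0$. Suppose it holds for some $m<k$. The estimate of $B_m^*$ is at least $\mu(x^*)-8r_m$, and every estimate in $\mathcal B_m$ is at most $\mu(x^*)+6r_m$. Hence $B_m^*$ is kept. The center of any kept ball has gap at most $(8+14+6)r_m$, so all its arms have gap at most $31r_m\le64r_{m+1}$. Its children are contained in it. Centers of level $m+1$ are $r_{m+1}$-separated, so $|\mathcal B_{m+1}|\le N_{m+1}$.

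Since $\mathcal B_k$ is nonempty, the descent stops at a given $m<k$ with probability at most $\sqrt{v_mN_m/T}$, and then incurs a gap of at most $64r_m$. Any deeper stop pulls an arm in a ball of $\mathcal B_k$. As $r_m\sqrt{v_m}=\sqrt\Lambda$, this proves (ii).

The probability of stopping before $k$ is at most $\sum_{m<k}\sqrt{v_mN_m/T}\le\sqrt{v_kN_k/T}\le1/2$. So each ball of $\mathcal B_k$ is chosen with probability at least $\frac12\sqrt{v_k|\mathcal B_k|/T}\,/\,|\mathcal B_k|\ge\pi_k$. ∎

Fix $p$ and let $\varepsilon=(4c\Lambda/(p^2T))^{1/(d_z+2)}$. If $\varepsilon\ge1$, then $T\le CS_p(T)$ and there is nothing to prove. Otherwise let $K$ be the largest integer with $r_K\ge\varepsilon$. Then $r_K<2\varepsilon$ and $v_KN_K\le p^2T/4$. Consequently $K\le M$, $(K+1)\varepsilon T\le CS_p(T)$, and
$$r_m\sqrt{v_mN_mT}=\sqrt{\Lambda N_mT}\le r_K\sqrt{v_KN_KT}\le p\varepsilon T\qquad(m\le K).\tag{2}$$

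**Lemma 11.** Let $\mathcal E_t\in\mathcal F_t$ have probability at least $1-5/T$, and let $k_t\le K$ be $\mathcal F_t$-measurable. Suppose round $t$ is $k_t$-sound on $\mathcal E_t$. Let $W_m$ count the rounds in which $\mathcal E_t$ holds and $k_t=m$. Then
$$\mathbb E R(T)\le5+64(K+2)\varepsilon T+64\sum_{m<K}r_m\mathbb EW_m.$$

*Proof.* Sum Lemma 10(ii) over the rounds where $\mathcal E_t$ holds, using (2) and $r_KW_K\le2\varepsilon T$. The other rounds contribute at most $5$ in expectation. ∎

### A.2 Proof of Theorem 1

Let $\mathcal E_t$ be the event that all estimates created before round $t$ are accurate. Let $k_t$ be the first $m<K$ for which $B_m^*$ has no estimate, or $K$ if there is none. By Lemma 9, the hypotheses of Lemma 11 hold.

Fix $m<K$ and write $Q=Q_{B_m^*}(p)$. We claim that
$$\mathbb EW_m\le\frac{v_m}{p\pi_m}+Q.$$
This is trivial if $Q=T$. Otherwise call a sample of $B_m^*$ *fast* if its delay is at most $Q$. By Lemma 10(iii), each round counted by $W_m$ produces a fast sample with conditional probability at least $p\pi_m$. So the expected number of such rounds that begin with fewer than $v_m$ fast samples is at most $v_m/(p\pi_m)$. Once $v_m$ fast samples have been drawn, $B_m^*$ has an estimate after at most $Q$ further rounds. This proves the claim.

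Since $v_m/\pi_m=2\sqrt{v_mN_mT}$, inequality (2) gives $r_m\mathbb EW_m\le2\varepsilon T+r_mQ_m^*(p)$. Lemma 11 completes the proof. ∎

## B Analysis of Reward-Dependent Delays

*Proof of Theorem 4.* Take $p=1$ in the definitions of $\varepsilon$ and $K$. Let $\mathcal E_t$ be the event that all final estimates created before round $t$ are accurate.

(a) Let $k_t$ be the first $m<K$ for which some ball of $\mathcal B_m$ lacks a final estimate, or $K$ if there is none. Final estimates never change and take precedence over provisional ones. Hence $k_t$ is nondecreasing, and $\mathcal B_m$ stays fixed once $k_t\ge m$.

On $\mathcal E_t$, suppose the round is $m$-sound for some $m<k_t$. Then $B_m^*\in\mathcal B_m$ by Lemma 10(i), and every ball of $\mathcal B_m$ has an accurate final estimate. So the round is $(m+1)$-sound. By induction it is $k_t$-sound, and Lemma 11 applies.

In the rounds counted by $W_m$, the set $\mathcal B_m$ is contained in the deterministic set $\mathcal N_m$ of level-$m$ balls whose centers have gap at most $64r_m$. Note that $\sum_{m<K}|\mathcal N_m|\le KN_K\le T$.

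Fix $m<K$ and $B\in\mathcal N_m$, and put $n_m=\lceil2v_m/\pi_m\rceil\le5\sqrt{v_mN_mT}$. In each round counted by $W_m$ with $B\in\mathcal B_m$, the ball $B$ is chosen with conditional probability at least $\pi_m$. By binomial domination and Chernoff's bound, the probability that $n_m$ such rounds occur and yield fewer than $v_m$ samples of $B$ is at most $e^{-v_m/4}\le T^{-2}$.

Exclude these events and the failure of Lemma 9, at total probability at most $6/T$. After $n_m$ rounds counted by $W_m$, every ball of $\mathcal B_m$ has $v_m$ samples. By Lemma 9(iii), all of them have final estimates after at most $\bar Q_m(1-r_m)$ further rounds, unless the horizon is reached. With (2), this gives
$$r_mW_m\le5\varepsilon T+r_m\bar Q_m(1-r_m)\qquad(m<K).$$
On the excluded event, $\sum_mr_mW_m\le T$. Lemma 11 now proves (a).

(b) All estimates are now final. Define $k_t$ as in Appendix A.2, so that round $t$ is $k_t$-sound on $\mathcal E_t$. Applying the last two paragraphs to the single ball $B_m^*$ bounds $W_m$ by $n_m+Q_m^*(1-r_m)$, with the same failure probability. Lemma 11 proves (b). ∎

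## C Analysis of Lower Bounds

*Proof sketch.* We place nested bumps along a random branch of a binary tree, as in the ball trees of Kleinberg et al. (2019). At each fork, the delays conceal both candidate bumps. Only forks on the chosen branch need concealing, so the whole tail budget $G(t)$ is available at every scale.

### C.1 Hiding Trees

Consider a finite or infinite rooted tree in which each internal node $u$ has two children and a radius $\rho_u\in(0,1/4]$. Each non-root node $w$ has a point $a_w\in\mathcal A$. The tree *fits in* $(x,\rho)$ if it is a single leaf, or if its root $u$ satisfies
$$\rho_u\le\rho/4\quad\text{and}\quad\mathcal D(a_w,x)+\rho_u\le\rho/2\ \text{ for both children }w.$$
It is a *hiding tree* if the following hold at every internal node $u$:

- the points of the two children are at least $2\rho_u$ apart;
- the subtree at each child $w$ fits in $(a_w,\rho_u)$.

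Let $H_u$ be the union of the two disjoint open balls of radius $\rho_u$ around the children's points. Put $h_u=\nu(H_u)$ in the arm-dependent model, and $h_u=\rho_u\nu(H_u)$ in the reward-dependent model.

**Lemma 12.** In either model, each branch of a hiding tree can be assigned an instance with tail at most $G$, so that the following holds. Choose a branch by fair coin flips. Let $\rho(t)$ be the radius of its first internal node with $h_u\le G(t)$, or $0$ if there is none. Then every algorithm satisfies
$$\mathbb E\Delta(x_t)\ge\tfrac14\mathbb E\rho(t)\qquad(t\le T).$$

*Proof.* Let $u_1,u_2,\dots$ be the internal nodes of the branch. Write $\rho_j=\rho_{u_j}$, and let $a_j$ be the point of the child chosen at $u_j$.

*Rewards.* Put $b_0=1/2$, $b_j=b_{j-1}+\rho_j/2$, and $g_j(x)=b_{j-1}+\rho_j-\mathcal D(x,a_j)$. Define
$$\mu(x)=\max\Big\{b_0,\ \sup_j\min\{b_j,g_j(x)\}\Big\}.$$
This function is $1$-Lipschitz, and $\mu\le b_{j-1}+\frac23\rho_j$ for every $j$. The fitting condition gives $g_{j+1}\le g_j$, $H_{u_{j+1}}\subseteq H_{u_j}$, and $\mu\ge b_{j-1}$ on $H_{u_j}$.

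If $\mathcal D(x,a_j)\ge\rho_j$, then $g_i(x)\le g_j(x)\le b_{j-1}$ for all $i\ge j$. The terms of index $i\ge j$ are then dominated by the term of index $j-1$, or by $b_0$ when $j=1$. So outside $H_{u_j}$, the function $\mu$ is determined by the node $u_j$. Since $\mu(a_j)\ge b_j$, we also get
$$\mathcal D(x,a_j)\ge\rho_j\ \Longrightarrow\ \Delta(x)\ge\rho_j/2.\tag{3}$$
A pull of $x$ draws $U$ uniformly from $[0,1]$ and yields $y=\mathbf 1\{U\le\mu(x)\}$.

*Delays.* Let $\Omega_j=H_{u_j}\times[0,1]$ in the arm-dependent model, and $\Omega_j=H_{u_j}\times(b_{j-1},b_{j-1}+\rho_j]$ in the reward-dependent model. These sets decrease with $j$, and $\Omega_j$ has product measure $h_{u_j}$. By the bounds above, outside $\Omega_j$ the reward is a function of $(x,U)$ and $u_j$ alone. Set
$$\tau=\max\{q(h_{u_j}):(x,U)\in\Omega_j\},$$
with $\tau=0$ if the set is empty. In the arm-dependent model this depends only on $x$.

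Fix $t\le T$ and let $j$ be the first index with $h_{u_j}\le G(t)$. Then $\{\tau\ge t\}=\Omega_j$. If no such index exists, $\{\tau\ge t\}$ is empty. Since also $\tau\le T$, the tail is at most $G$.

*Indistinguishability.* Run the algorithm on all branches through this node $u_j$, using the same uniform variables and internal randomness. Pulls in $\Omega_j$ are not reported before round $t$. Every other pull has the same reward and delay on all these branches. By induction on the round, $x_t$ is the same on all of them, so it is independent of the coin at $u_j$. The two candidate balls are disjoint, so $\mathcal D(x_t,a_j)\ge\rho_j$ with probability at least $1/2$. Now apply (3). ∎

### C.2 Rarely Reporting Plateaus and Proof of Theorem 8

The argument follows the pattern of the adaptivity lower bounds of Lattimore (2015) and Locatelli and Carpentier (2018).

Let $\varepsilon\le1/64$, $n=\max\{4,\lfloor\varepsilon^{-d_z/d}/16\rfloor\}$ and $N=n^d$. Then $N\ge4$, and $N$ is within a factor $C_d$ of $\varepsilon^{-d_z}$. The cube $Z=[0,4\varepsilon n]^d\subseteq[0,1/4]^d$ contains $N$ disjoint open cubes $Z_i$ of side $4\varepsilon$, with centers $z_i$. Let $z_0=(1,\dots,1)$ and
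$$\mu_0(x)=\max\{\tfrac14,\ \tfrac12-\|x-z_0\|,\ \tfrac12-\varepsilon-\operatorname{dist}(x,Z)\},$$
$$\mu_i(x)=\max\{\mu_0(x),\ \tfrac12+\varepsilon-\|x-z_i\|\}.$$
Then $\mu_i=\mu_0$ outside $Z_i$, and $0\le\mu_i-\mu_0\le2\varepsilon$. Rewards are Bernoulli. Arms outside $Z$ report immediately. Arms in $Z$ report immediately with probability $p$, independently of the reward, and otherwise never.

We first check the parameters. For $64r<1/4$, the set $\{\Delta\le64r\}$ is covered by at most two balls of radius $64r$ and, only when $64r\ge\varepsilon$, by the $64r$-neighborhood of $Z$. So for all $r\le1$, its $r$-separated subsets have size at most
$$C_d\big(1+N(\varepsilon/r)^d\,\mathbf 1\{64r\ge\varepsilon\}\big).$$
As $d_z\le d$, all these instances have zooming parameters $(C_d,d_z)$, and also $(C_dN,0)$. A ball containing $z_0$ is a box $\prod_k[s_k,1]$, of which at most a quarter lies in $Z$. Hence $Q_m^*(1/2)=0$ under $\mu_0$.

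Let $T_Z$ and $T_i$ count the pulls in $Z$ and $Z_i$, and choose $i$ with $\mathbb E_0T_i\le\mathbb E_0T_Z/N\le T/4$. By the chain rule, the KL divergence between the laws of the observed history under $\mu_0$ and $\mu_i$ is at most $20p\varepsilon^2\mathbb E_0T_i$. Suppose that
$$20p\varepsilon^2\,\mathbb E_0T_Z/N\le1/8.\tag{4}$$
Then Pinsker's inequality gives $\mathbb E_iT_i\le T/2$. Arms outside $Z_i$ have gap at least $\varepsilon$ under $\mu_i$, so $\mathbb E_iR(T)\ge\varepsilon T/2$.

The hypothesis of Theorem 8 gives $\varepsilon\,\mathbb E_0T_Z\le L\sqrt{C_dNT}$. Thus (4) holds for $\varepsilon=C_d^{-1}\min\{1,(L^2p^2T)^{-1/(d_z+2)}\}$ with $C_d$ large enough. This proves Theorem 8. ∎

For an arbitrary algorithm, take $p=1$ and use $T_Z\le T$. Then (4) holds for $\varepsilon=C_d^{-1}T^{-1/(d_z+2)}$. This recovers the classical delay-free bound
$$\max_i\mathbb E_iR(T)\ge C_d^{-1}T^{\frac{d_z+1}{d_z+2}}.\tag{5}$$

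### C.3 Proof of Theorem 6

*Upper bound.* On the cube, $\nu(B(x,3r_m))\ge r_m^d$. By (1), $Q_m^*(1/2)\le q(r_m^d/2)$ and $\bar Q_m(1-r_m)\le q(r_m^{d+1})$. Exchanging sums gives
$$\sum_mr_mq(r_m^\kappa/2)=\sum_{t\le T}\ \sum_{m:\,r_m^\kappa\le2G(t)}r_m\le4\sum_{t\le T}G(t)^{1/\kappa}.$$
Apply Theorem 1 with $p=1/2$, noting that $S_{1/2}\le2S_1$, or Theorem 4(a).

*Lower bound.* Take the infinite tree whose $j$-th generation has radius $\rho_j=4^{-j}$, the root being the first. Starting from the center of the cube, obtain the points of the children of a generation-$j$ node by moving $\pm\rho_j$ along the first axis. This is a hiding tree, and $h_u\le(4\rho_u)^\kappa$.

If $G(t)>0$, some node of each branch has $h_u\le G(t)$. The first such node is either the root or has a parent that violates this inequality. In both cases $\rho(t)\ge G(t)^{1/\kappa}/16$. By Lemma 12, some branch has
$$\mathbb E R(T)\ge\frac1{64}\sum_{t\le T}G(t)^{1/\kappa}.\tag{6}$$

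These instances belong to the class. Given $r$, take the largest $j$ with $\rho_j/2>64r$. By (3), $\{\Delta\le64r\}$ lies in a ball of radius $\rho_j\le512r$. If there is no such $j$, the whole cube lies in a ball of radius $512r$. So the zooming parameters are $(1025^d,0)$, and hence also $(c,d_z)$.

The instances in (5) have no delay, so they also belong to the class. Averaging (5) and (6) completes the proof. ∎

### C.4 Proof of Theorem 7

(a) Let $r\le1/2$, and let $O$ be the open ball of radius $r$ around $x$. Some arm lies outside $O$, since the diameter is $1$. Take Bernoulli rewards with means $\mu_\pm=\frac12\pm(r-\mathcal D(\cdot,x))_+$, and let the delay be $q(\nu(O))$ on $O$ and $0$ elsewhere. Both instances have tail at most $G$. They are indistinguishable for $q(\nu(O))$ rounds, and their gaps sum to $r$ at every arm. Therefore
$$R_\nu^*\ge\tfrac r2\,q(\nu(O))\ge\tfrac r2\,q(\nu(B(x,r))).\tag{7}$$
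In the integral defining $\Gamma(\nu)$, use $q\le T$ for $r<1/T$, inequality (7) for $1/T\le r\le1/2$, and monotonicity for $r>1/2$. This proves (a).

Of the two open balls of radius $1/2$ around a pair of points at distance $1$, one has mass at most $1/2$. Hence
$$q(1/2)\le4R_\nu^*\quad\text{and}\quad q(1/2)\le2\Gamma(\nu).\tag{8}$$
Put $\tilde q=q+1$. Then $\tilde q(u)$ is the first $t$ with $G(t)<u$, truncated at $T+1$. For submultiplicative $G$ it follows that
$$\tilde q(uu')\le\tilde q(u)+\tilde q(u').\tag{9}$$

(b) Define the *value* of a finite hiding tree as the minimum over its branches of $\sum_j\rho_jq(\nu(H_{u_j}))$. Let $V$ be the supremum of these values. Radii decrease by a factor of at least $4$, so each branch sum is at most $\frac43\sum_t\rho(t)$. Lemma 12 gives $V\le\frac{16}3R_\nu^*$.

We now build a majorizing measure by the greedy partitioning scheme of Talagrand (1996). Let $\delta_j=16^{-j}$ and $J=\lceil\log_{16}T\rceil$, and let $F$ be a finite $\delta_J$-cover of $\mathcal A$. For $j\ge-1$, let $\Phi_j(x)$ be the supremum of the values of finite hiding trees that fit in $(x,\delta_j)$. Then $0\le\Phi_{j+1}\le\Phi_j\le V$.

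The only piece of level $0$ is $F$. For $j=1,\dots,J$, split each piece of level $j-1$ as follows. For $\ell=1,2,\dots$, let $z_\ell$ maximize $\Phi_j$ among the unassigned points of the piece. The $\ell$-th new piece consists of its unassigned points at distance less than $2\delta_j$ from $z_\ell$. Pieces of level $j$ have diameter at most $4\delta_j$.

Fix $x\in F$, and let $\ell_j$ be the index of its level-$j$ piece. Put $w_j=q(2/\ell_j)$ if $\ell_j\ge2$, and $w_j=0$ otherwise. We claim that
$$\Phi_{j-2}(x)\ge\Phi_j(x)+\delta_jw_j.\tag{10}$$
This is clear if $\ell_j=1$. Otherwise, the open balls of radius $\delta_j$ around $z_1,\dots,z_{\ell_j}$ are disjoint, so two of them have total mass at most $2/\ell_j$. Use their centers as the children of a root of radius $\delta_j$. At each of these two centers $z$, attach a tree that fits in $(z,\delta_j)$ and has value arbitrarily close to $\Phi_j(z)$. By the greedy choice, $\Phi_j(z)\ge\Phi_j(x)$. The resulting tree fits in $(x,\delta_{j-2})$, because $4\delta_{j-1}+\delta_j\le\delta_{j-2}/2$. This proves (10), and telescoping gives $\sum_{j=1}^J\delta_jw_j\le2V$.

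Since $\sum_\ell1/(2\ell^2)<1$, there is a probability measure $\lambda_0$ on $F$ that gives the $\ell$-th subpiece of every piece at least a fraction $1/(2\ell^2)$ of its mass. Let $\lambda=(\lambda_0+\nu)/2$. By (9) and $1/(2\ell^2)=\frac18(2/\ell)^2$,
$$\tilde q\big(1/(2\ell_j^2)\big)\le5\tilde q(1/2)+2w_j.$$
Given $x'\in\mathcal A$, choose $x\in F$ within $\delta_J$ of it. For $1\le j\le J$ and $r\ge5\delta_j$, the ball $B(x',r)$ contains the level-$j$ piece of $x$. By (9) again,
$$q\big(\lambda(B(x',r))\big)\le(5j+1)\tilde q(1/2)+2\sum_{i\le j}w_i.$$
Integrate this over $[5\delta_j,5\delta_{j-1}]$ and sum over $j$. The range $r<5\delta_J$ contributes at most $5$, since $q\le T$. We obtain $\Gamma(\lambda)\le C(1+q(1/2)+V)$. Together with (8) and the bound on $V$, this proves (b).

(c) Every ball in the definition of $Q_m^*$ contains $B(x^*,r_m)$. By (1) and (9),
$$Q_m^*(1-r_m)\le m\,\tilde q(1/2)+\tilde q\big(\nu(B(x^*,r_m))\big).$$
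Monotonicity gives $\sum_mr_mq(\nu(B(x^*,r_m)))\le2\Gamma(\nu)$. With (8), we get $\sum_mr_mQ_m^*(1-r_m)\le6\Gamma(\nu)+4$. Theorem 4(b) completes the proof. ∎
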